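\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\lock}{\mathsf{L}}
\newcommand{\good}{\mathsf{G}}
\newcommand{\st}{\;\mathord{;}\;}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ergsup}{erg\,sup}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A one-dimensional probe for periodic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
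A function is called locked if it shares with all nearby functions a unique maximizing measure, carried by a periodic orbit. Locking is known to be prevalent among Lipschitz functions on subshifts of finite type, by proofs that use infinitely many random parameters. We show that one parameter suffices: there is a function $g$ such that, for \emph{every} $f$, the function $f+tg$ is locked for all real $t$ outside a set of \emph{Hausdorff dimension zero}. Such functions $g$ are prevalent. The result holds on subshifts of finite type for every modulus of regularity that contracts at least geometrically, and also for H\"older, Lipschitz and $C^1$ functions over expanding maps and Axiom~A diffeomorphisms. The proof counts pairs of words with common ends, and turns each pair into a linear constraint on $t$ by means of circulations on graphs.
\end{abstract}

\maketitle

\section{Introduction}

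\subsection{How many parameters does typicality require?}

Let $T$ be a continuous self-map of a compact metric space $X$, and let $f\colon X\to\R$ be continuous. Ergodic optimization studies the \emph{maximizing measures} of $f$, which are the invariant probabilities giving $f$ its largest integral; see \cite{Jenkinson} for a survey.

Hunt and Ott \cite{HO} conjectured that if $T$ is chaotic and $f$ runs through a typical finite-dimensional family, then the maximizing measure is periodic for Lebesgue almost every parameter. Their experiments with one parameter suggested that the exceptional set even has dimension zero. Bousch \cite{Bousch_poisson} proved both statements, with Hausdorff dimension, for the translates of the cosine over the doubling map. The topological version of the conjecture was proved by Contreras \cite{Contreras} for Lipschitz functions over expanding maps, and by Huang, Lian, Ma, Xu, and Zhang \cite{HLMXZ} for H\"older and $C^1$ functions over uniformly hyperbolic maps.

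Bochi and Zhang \cite{BZ} recast the probabilistic version in terms of prevalence \cite{HSY}. They proved it on the full $2$-shift for the functions whose $n$-th variation is $O(a_n)$, provided that $a_{n+1}/a_n=O(2^{-2^{n+2}})$. Ding, Li, and Zhang \cite{DLZ} relaxed this to $a_{n+1}/a_n=O(\theta^n)$ with $\theta<1/4$. Recently Hao, Koval, and Li \cite{HKL} reached the standard case $a_n=\theta^n$, $\theta<1$, on one-sided subshifts of finite type. Theirs is the result closest to ours. For analytic expanding circle maps and analytic functions, prevalence is due to Gao, Shen, and Zhang \cite{GSZ}. Some hypothesis on the decay is needed, since for certain polynomial rates even denseness fails \cite{JLS}.

All these prevalence theorems add to $f$ a perturbation with infinitely many random coefficients. In \cite{BZ,DLZ,HKL} it is drawn from a Hilbert brick. In \cite{GSZ} the exceptional set is cut into countably many pieces, each with its own finite set of parameters. None of these theorems provides a finite-dimensional family of perturbations that works for all $f$, or bounds the dimension of the exceptional parameters. Fubini's theorem does not supply such a family, because the null set of directions that it discards depends on $f$, and $f$ may be tailored to the direction.

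In this paper we show that a single direction works for all $f$ at once, and that on every line in that direction the exceptional set has dimension zero.

\subsection{Precise statements}

We consider a map $T\colon X\to X$ and a Banach space $(V,\|\cdot\|)$ of functions, of one of the following kinds.
\begin{enumerate}[label=(\Alph*)]
\item $T$ is the shift on a one-sided subshift of finite type $X$, given by a transition matrix with no zero row or column. Transitivity is not assumed. The sequence $\ba=(a_n)_{n\ge0}$ is positive and decreasing, and
\begin{equation}\label{e.decay}
\limsup_{n\to\infty} a_{n+1}/a_n<1 .
\end{equation}
If $x\dagger y\ge0$ is the first position where $x$ and $y$ differ, put $d_\ba(x,y)\coloneqq a_{x\dagger y}$. Then $V=C^\ba(X)$ is the space of $d_\ba$-Lipschitz functions.
\item $T$ is a $C^1$ expanding map of a closed connected Riemannian manifold $M=X$. The space $V$ is $C^{0,\alpha}(M)$ with $0<\alpha\le1$, or $C^1(M)$.
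\item $T$ is a $C^1$ diffeomorphism of a closed Riemannian manifold $M$, restricted to a finite disjoint union $X$ of basic sets (transitive locally maximal hyperbolic sets). For example, $X$ may be the nonwandering set of an Axiom~A diffeomorphism. The space $V$ is as in (B).
\end{enumerate}
The sequences allowed in \cite{BZ,DLZ,HKL} all satisfy \eqref{e.decay}.

We write $\langle f,\mu\rangle$ for $\int f\,d\mu$, and $\ergsup f$ for its maximum over the invariant probabilities $\mu$. As in \cite{BZ}, a function has the \emph{locking property} if some periodic measure is the unique maximizing measure of every function in a neighborhood of it in $V$. These functions form an open set $\lock\subset V$.

A Borel set $E\subset V$ is \emph{prevalent} if some compactly supported Borel probability gives full measure to every translate of $E$. Supersets of such sets are also called prevalent. A finite-dimensional subspace $W\subset V$ is a \emph{probe} for $E$ if, for every $f\in V$, Lebesgue almost every point of $f+W$ belongs to $E$. A set with a probe is prevalent \cite{HSY}.

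\begin{theorem}\label{t.line}
In each of the settings {\upshape(A), (B), (C)} there is a prevalent set of functions $g\in V$ such that
$$
\dim_{\mathrm H}\{t\in\R \st f+tg\notin\lock\}=0 \qquad\text{for every } f\in V .
$$
In particular, $\lock$ is prevalent and has a one-dimensional probe.
\end{theorem}

Thus every line parallel to $g$ consists of open intervals, on each of which one periodic orbit is optimal, together with a closed set of dimension zero (possibly empty).

\subsection{The random directions}\label{ss.random}

A suitable direction can be chosen at random, once and for all. In setting (A) we give $X$ the auxiliary metric $d(x,y)\coloneqq e^{-x\dagger y}$. In (B) and (C), $d$ is the Riemannian distance and $a_n\coloneqq e^{-\alpha n}$, with $\alpha=1$ if $V=C^1(M)$.

For each $m\ge1$ fix a finite partition of unity $(\phi_{m,j})_j$ by nonnegative elements of $V$. We require that the supports have diameter at most $e^{-m}$, that each point lies in at most $C$ of them, and that
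\begin{equation}\label{e.bumps}
\Big\|\sum_j c_j\phi_{m,j}\Big\|\le \frac{C}{a_m}\max_j|c_j| ,
\end{equation}
where $C$ does not depend on $m$. In (A), take the characteristic functions of the cylinders of length $m$. On a manifold, take the usual smooth partition of unity with bounded overlap and gradients $O(e^m)$. Let $\P$ be the law of
\begin{equation}\label{e.random}
\sum_{m=1}^\infty \frac{a_m}{m^2}\sum_j c_{m,j}\,\phi_{m,j},
\end{equation}
where the $c_{m,j}$ are independent and uniform in $[-1,1]$. By \eqref{e.bumps} the series converges in $V$ uniformly in the coefficients, so $\P$ has compact support. This is a variant of the Hilbert bricks of \cite{BZ}.

\begin{theorem}\label{t.main}
There is a Borel set $\good\subset V$, all of whose translates have $\P$-measure $1$, with the following property. If $g\in\good$, then for every $D\ge1$ and all $f,g_2,\dots,g_D\in V$,
$$
\dim_{\mathrm H}\big\{t\in\R^D \st f+t_1g+t_2g_2+\dots+t_Dg_D\notin\lock\big\}\le D-1 .
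$$
\end{theorem}

Theorem~\ref{t.line} is the case $D=1$. The bound $D-1$ is attained unless one measure is maximizing throughout the family. Indeed, a closed set of smaller dimension has a connected dense complement, and the maximizing measure is locally constant on $\lock$.

\begin{remark}
The direction must be chosen with some care. On the full $2$-shift, no function $g$ that depends on finitely many symbols, say $k\ge1$, spans a probe. To see this, let $Y$ be an infinite minimal subshift made of concatenations of the blocks $110^k10^{k+1}$ and $110^{k+1}10^k$. The Birkhoff sums of $g$ over the two blocks are equal, and $11$ marks where blocks begin. Hence $g=c+u\circ T-u$ on $Y$, with $c$ constant and $u$ locally constant. So $|g-c-u\circ T+u|\le b\,d_\ba(\cdot,Y)$ for some $b$. If $f=-(b+1)d_\ba(\cdot,Y)$ and $|t|\le1$, then all maximizing measures of $f+tg$ live on $Y$.
\end{remark}

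\subsection{Main ideas of the proof of Theorem~\ref{t.main} and organization of the paper}

By the Ma\~n\'e lemma, $f+tg$ is cohomologous to a constant on an invariant set that supports its maximizing measures. If this set is complicated, it nearly contains many \emph{bubbles}: pairs of orbit segments that start together, separate, and meet again. Each bubble gives a linear functional $\Phi$ for which $\Phi(f)+t\Phi(g)$ is tiny. This confines $t$ to a short interval, unless $\Phi(g)$ is small too. We construct countably many finite lists of bubbles, independent of $f$ and $g$, such that every complicated invariant set carries a substantial fraction of infinitely many lists. All that we ask of $g$ is that $\Phi(g)$ be rarely small on these lists, and that $g$ avoid countably many hyperplanes. The function $f$ affects the position of the short intervals, but not their length or their number.

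Section~\ref{s.facts} collects standard facts. Section~\ref{s.bubbles} constructs the functionals, and Section~\ref{s.count} the lists. Section~\ref{s.lock} gives a criterion for locking, Section~\ref{s.proof} proves Theorem~\ref{t.main}, and Section~\ref{s.questions} contains some questions.

Several ingredients have precedents. Circulations on graphs and estimates for thin slabs are used in \cite{BZ}. The repeated halving of cycles in Lemma~\ref{l.all} adapts an idea of \cite{HLMXZ}. It is also used in \cite{HKL}, together with counts of paths that have equal word statistics; compare Lemma~\ref{l.most}. Playing the word count of a subshift against the entropy of its finite type approximations goes back to Bressaud and Quas \cite{BQ}. Morris \cite{Morris} used lines in countably many directions to prove prevalent uniqueness of the maximizing measure.

\section{More about the three settings}\label{s.facts}

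For a function $u$ on a subset of $X$, let $\var_n u\coloneqq\sup\{|u(x)-u(y)| \st d(x,y)\le e^{-n}\}$. Birkhoff sums are written $u^{(k)}\coloneqq\sum_{i<k}u\circ T^i$. A \emph{full orbit} is a sequence $(x_i)_{i\in\Z}$ in $X$ with $Tx_i=x_{i+1}$. Apart from the partitions of unity, the proof uses only the following properties.

\begin{lemma}\label{l.facts}
There are constants $C\ge1$, $\Lambda\ge e$ and $\kappa,\delta>0$ such that:
\begin{enumerate}[label={\upshape(H\arabic*)}]
\item For $n,r\ge0$ and $F\in V$ we have $a_{n+r}\le Ce^{-\kappa r}a_n$, $\sup_X|F|\le C\|F\|$, and $\var_nF\le Ca_n\|F\|$.
\item $T$ is $\Lambda$-Lipschitz. If $d(T^ix,T^iy)\le\delta$ for $0\le i\le2m$, then $d(T^mx,T^my)\le Ce^{-\kappa m}$.
\item There are a two-sided subshift of finite type $(\Sigma,\sigma)$, given by a transition matrix, and a H\"older map $\pi\colon\Sigma\to X$ with $\pi\sigma=T\pi$, such that every full orbit has the form $(\pi\sigma^i\xi)_i$. If $\xi\ne\xi'$ differ in only finitely many places, then $d(\pi\sigma^i\xi,\pi\sigma^i\xi')>\delta$ for some $i$.
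\item For each $F\in V$ there is a continuous $u\colon X\to\R$ such that
$$
\bar F\coloneqq F-\ergsup F+u-u\circ T\le0
$$
and $\var_n(u|_Z)=O(a_n)$, where $Z$ is the union of the full orbits on which $\bar F$ vanishes identically.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (H1) follows from the definitions, and (H2) is the usual exponential expansivity. Note that, by (H2), two full orbits that stay $\delta$-close coincide. In setting (C) the remaining properties can be checked on each basic set separately, so we assume there is only one.

For (H3) in setting (A), let $\pi$ forget the past and take $\delta=1/2$. In (B) and (C) we use Bowen's theorem on Markov partitions: the space of full orbits is a finite-to-one continuous factor of a transitive two-sided subshift of finite type $\Sigma$ (see \cite{Bowen} and \cite[Chapter~7]{Ruelle}). Let $\pi$ be the zeroth coordinate of the factor map. It is H\"older by uniform continuity and (H2). Suppose that $\xi\neq\xi'$ violate the last assertion of (H3). Then they code the same orbit. Take central words $v,v'$ of $\xi,\xi'$ that extend far beyond the places of disagreement on both sides. By transitivity, some point of $\Sigma$ contains infinitely many disjoint copies of $v$. Replacing any collection of them by $v'$ moves each point of the coded orbit by at most $\delta$, and so leaves that orbit unchanged. This produces an infinite fiber, a contradiction.

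For (H4), assume that $\ergsup F=0$. In (A) and (B) the classical construction applies. The sums $F^{(k)}$ are uniformly bounded above, because an orbit segment can be closed into a periodic orbit at a bounded cost. (In (A), first cut the segment into its boundedly many passages through irreducible components.) Put $u(x)\coloneqq\sup\{F^{(k)}(y) \st k\ge0,\ T^ky=x\}$. Then $\bar F\le0$. Pairing the preimages of nearby points and summing a geometric series gives $\var_nu=O(a_n)$ on all of $X$.

On a basic set, every H\"older function $F$ admits a continuous $u$ with $\bar F\le0$, by a theorem of Bousch \cite{Bousch_Walters}. Let $x,y\in Z$ be close. The local product structure gives $w\in X$ such that $d(T^{-i}w,T^{-i}x)$ and $d(T^iw,T^iy)$ are $O(e^{-\kappa i}d(x,y))$ for $i\ge0$. Since $\bar F\le 0$, with equality along the orbits of $x$ and $y$,
$$
F^{(2k)}(T^{-k}w)-F^{(k)}(T^{-k}x)-F^{(k)}(y)\le u(y)-u(x)+o(1) \qquad (k\to\infty).
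$$
The left side is $O(d(x,y)^\alpha)$ uniformly in $k$. Exchanging $x$ and $y$, we get $|u(x)-u(y)|=O(d(x,y)^\alpha)$.
\end{proof}

From now on, words are admissible words of $\Sigma$, and a \emph{subshift} is a nonempty closed set $K\subset\Sigma$ with $\sigma K=K$. We call $K$ \emph{elementary} if each of its points is eventually periodic both to the left and to the right. A function $F\in V$ is \emph{flat on $K$} if
$$
F=c+u\circ T-u \quad\text{on } \pi(K)
$$
for some constant $c$ and some $u\colon\pi(K)\to\R$ with $\var_nu=O(a_n)$.

\section{Bubbles and their graphs}\label{s.bubbles}

Throughout this section $n$ exceeds a constant that depends only on the setting, and $2n<L\le n^2$.

\subsection{Definitions}

An \emph{$(n,L)$-bubble} is an ordered pair $B=(v,w)$ of distinct words of length $L$ with the same first $n$ letters and the same last $n$ letters. A subshift $K$ \emph{carries} $B$ if every subword of length $n$ of $v$ or $w$ occurs in $K$.

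For each word $v$ fix a point $\xi\in\Sigma$ that reads $v$ in the positions $[0,L)$. Given $B=(v,w)$, let $\xi'\in\Sigma$ be obtained by writing $w$ in those positions. Put
$$
\ell\coloneqq L-n,\qquad x_i\coloneqq\pi\sigma^{i+\lfloor n/2\rfloor}\xi,\qquad y_i\coloneqq\pi\sigma^{i+\lfloor n/2\rfloor}\xi' \qquad(i\in\Z).
$$
Since $\pi$ is H\"older, there is a constant $\rho\in(0,1)$ such that the letters in the positions $[i,i+n)$ determine the $i$-th point within distance $e^{-m_0}$, where $m_0\coloneqq\lfloor\rho n\rfloor$. Together with (H3), this gives
\begin{align}
d(x_i,y_i)&\le e^{-m_0}<\delta/2 &&\text{for all } i\le0 \text{ and all } i\ge\ell, \label{e.ends}\\
d(x_i,y_i)&>\delta &&\text{for some } i \text{ with } 0<i<\ell. \label{e.apart}
\end{align}
Let $S\coloneqq\{x_i,y_i \st 0\le i\le\ell\}$ and $S'\coloneqq\{x_i,y_i \st 0\le i<\ell\}$. Then $T(S')\subset S$ and $\#S\le2n^2$. If $K$ carries $B$, every point of $S$ lies within $e^{-m_0}$ of $\pi(K)$.

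For $0\le m\le m_0$, the \emph{$m$-clusters} are the classes $[x]$ of the equivalence relation on $S$ generated by $d(x,y)\le e^{-m}$. They have diameter at most $2n^2e^{-m}$. Let $G_m$ be the directed graph whose nodes are the $m$-clusters and whose arcs are the pairs $([x],[Tx])$ with $x\in S'$. Several points may give the same arc. If $m'\le m$, inclusion of clusters maps $G_m$ onto $G_{m'}$. A \emph{cycle} is a closed walk of positive length with no repeated node.

A \emph{weight} is a function $z\colon S'\to\Z$ with $\sum z(x)=0$ and $\sum|z(x)|\le8n^4$. It induces a function $z_m$ on the arcs of $G_m$, by summing over the points that give each arc. We say that $z_m$ is a (signed) \emph{circulation} if, at every node, its sums over the incoming and the outgoing arcs are equal. For example, let
\begin{equation}\label{e.basic}
z^B\coloneqq\sum_{0\le i<\ell}\big(\mathbf 1_{\{x_i\}}-\mathbf 1_{\{y_i\}}\big).
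\end{equation}
This is a weight, and $z^B_{m_0}$ is a circulation by \eqref{e.ends}.

We say that $B$ \emph{has depth $r$} if there are a weight $z$ and an integer $m\in[r,m_0]$ such that $z_m$ is a circulation and $z_{m-r}\ne0$.

\subsection{From depth to a linear constraint}

A circulation at a fine scale almost annihilates flat functions. If it is still visible at a much coarser scale, it is unlikely to annihilate a random function.

\begin{lemma}\label{l.functional}
Let $r\ge\lfloor n/\log^2n\rfloor$. To each $(n,L)$-bubble $B$ of depth $r$ one can attach a continuous linear functional $\Phi_B$ on $V$ such that:
\begin{enumerate}[label={\upshape(\alph*)}]
\item $\P\{g \st |\Phi_B(g_0+g)|\le\epsilon\}\le n^5\epsilon$ for all $g_0\in V$ and $\epsilon>0$;
\item if $F$ is flat on $K$ and $K$ carries $B$, then $|\Phi_B(F)|\le e^{-3\kappa r/4}$, provided that $n$ exceeds a constant depending only on $F$ and $K$.
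\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z$ and $m$ as in the definition of depth. Let $s\coloneqq\lceil3\log n\rceil$, so that $e^s\ge2n^2+2\Lambda$ and $r\ge2s$. Put $k\coloneqq m-r+s\in[1,n]$ and
$$
\Phi_B(F)\coloneqq\frac1{a_k}\sum_{x\in S'}z(x)F(x).
$$

(a) Take an arc of $G_{m-r}$ where $z_{m-r}\ne0$, and let $A\subset S'$ be the set of points that give it. Then $|\sum_{x\in A}z(x)|\ge1$. Suppose that $x\in A$, $x'\in S'$ and $d(x,x')\le e^{-k}$. Both $d(x,x')$ and $d(Tx,Tx')$ are at most $e^{-(m-r)}$, so $x'\in A$. Hence the functions $\phi_{k,j}$ whose supports meet $A$ add up to $\mathbf 1_A$ on $S'$. There are at most $2Cn^2$ of them, so one of them satisfies $|\sum z(x)\phi_{k,j}(x)|\ge1/(2Cn^2)$. By \eqref{e.random}, $\Phi_B(g_0+g)$ is an affine function of the corresponding coefficient $c_{k,j}$, with slope at least $1/(2Cn^4)$ in absolute value. Conditioning on the other coefficients bounds the probability by $2Cn^4\epsilon\le n^5\epsilon$.

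(b) Write $F=c+u\circ T-u$ on $\pi(K)$. For each $x\in S$ choose $\bar x\in\pi(K)$ within $e^{-m}$ of $x$. For each $m$-cluster $[x]$, let $p_{[x]}$ be one of the points $\bar y$ with $y\in[x]$. For $x\in S'$, the three distances $d(x,\bar x)$, $d(\bar x,p_{[x]})$ and $d(T\bar x,p_{[Tx]})$ are at most $(2n^2+2\Lambda)e^{-m}\le e^{-(m-s)}$. Therefore
$$
F(x)=c+u(p_{[Tx]})-u(p_{[x]})+O(a_{m-s}),
$$
with a constant that depends only on $F$ and $u$. Multiply by $z(x)$ and sum. The terms with $c$ cancel because $\sum z(x)=0$. The terms with $u$ cancel because $z_m$ is a circulation. By (H1),
$$
|\Phi_B(F)|=O(n^4a_{m-s}/a_k)=O\big(n^4e^{-\kappa(r-2s)}\big).
$$
Since $\log n=o(r)$, this is at most $e^{-3\kappa r/4}$ for large $n$.
\end{proof}

\subsection{Two estimates of depth}

\begin{lemma}\label{l.all}
Every $(n,L)$-bubble has depth $r=\lfloor n/\log^2n\rfloor$.
\end{lemma}

\begin{proof}
Suppose that $B$ does not. Let $J\coloneqq\lceil\log_2(2n^2)\rceil+2$ and $m_j\coloneqq m_0-jr$ for $j\le J$. Since $Jr=o(n)$, we have $m_J\ge m_0/2$. In particular, all the $m_j$-clusters have diameter less than $\delta$.

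As $z^B_{m_0}$ is a circulation, we must have $z^B_{m_1}=0$. So the walks $([x_i])_{0\le i\le\ell}$ and $([y_i])_{0\le i\le\ell}$ in $G_{m_1}$, which start at the same node, use each arc equally often. In particular, each of them uses every arc. A walk never returns to a strongly connected component that it has left. Hence the components of $G_{m_1}$ form a chain, each joined to the next by a single arc, with no other arcs between components. The two walks take the same number of steps inside each component. So they enter each component at the same time and at the same node.

Take $i$ as in \eqref{e.apart}, and let $\Gamma_1$ be the component that contains both $[x_i]$ and $[y_i]$. For $1\le j\le J$, let $\Gamma_j$ be its image in $G_{m_j}$. This graph is strongly connected. It contains two walks of equal length that start at the same node and end at different nodes. Therefore some node of $\Gamma_j$ has two outgoing arcs in $\Gamma_j$.

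Let $1\le j<J$, and let $\gamma$ be a shortest cycle of $\Gamma_j$. We claim that the image of $\gamma$ uses every arc of $\Gamma_{j+1}$. Otherwise, by strong connectedness, there is a cycle $\gamma'$ of $\Gamma_j$ whose image uses an arc missed by the image of $\gamma$. Represent each arc of $\Gamma_j$ by one point of $S'$ that gives it, and put
$$
z\coloneqq|\gamma|\,\mathbf 1_{\gamma'}-|\gamma'|\,\mathbf 1_{\gamma}.
$$
The lengths $|\gamma|$ and $|\gamma'|$ are at most $2n^2$, so $z$ is a weight. Moreover $z_{m_j}$ is a circulation, and $z_{m_{j+1}}$ is positive on the missed arc. Then $B$ has depth $r$, contrary to our assumption. This proves the claim.

The image of $\gamma$ therefore passes at least twice through a node with two outgoing arcs, and splits there into two closed walks. So $\Gamma_{j+1}$ has a cycle of length at most $|\gamma|/2$. By induction, $\Gamma_J$ has a cycle of length at most $2n^2/2^{J-1}<1$, which is absurd.
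\end{proof}

When $L$ is proportional to $n$, all but a few bubbles have depth proportional to $n$.

\begin{lemma}\label{l.most}
There is a constant $C_1$ with the following property. Let $L=256n$ and $r=\lfloor m_0/2\rfloor$. For each word $v$, at most $n^{C_1}$ of the $(n,L)$-bubbles $(v,w)$ fail to have depth $r$.
\end{lemma}

\begin{proof}
The points $x_i$ depend only on $v$. If $B=(v,w)$ does not have depth $r$, then $z^B_{m_0-r}=0$. So for each $i\in[0,\ell)$ there is $j\in[0,\ell)$ such that $y_i$ and $x_j$ lie in the same $(m_0-r)$-cluster. Let $q\coloneqq\lfloor m_0/(4\log\Lambda)\rfloor$. For $0\le k\le q$ we get
$$
d(y_{i+k},x_{j+k})\le2n^2e^{-m_0/2}\Lambda^q\le2n^2e^{-m_0/4}\le\delta/2 .
$$
Record such an index $j$ for each multiple $i$ of $q$ in $[0,\ell)$. Since $\ell/q$ is bounded, the number of possible records is at most $\ell^{\ell/q+1}\le n^{C_1}$. If two words $w$ give the same record, then by the last estimate and \eqref{e.ends} their orbits $(y_i)$ are $\delta$-close at all times. By (H3) the two words are equal.
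\end{proof}

\section{Counting bubbles}\label{s.count}

Let $Q$ be the number of letters of $\Sigma$. Let $\cB(n,L,k,P)$ be the set of $(n,L)$-bubbles whose two words together contain at most $P$ distinct subwords of length $k$. Then
\begin{equation}\label{e.count}
\#\cB(n,L,k,P)\le Q^{k(P+2)}\,P^{(2L-2n)/k}.
\end{equation}
Indeed, to specify $(v,w)$ we first list $P$ words of length $k$. We then spell $v$, and the middle $L-2n$ letters of $w$, each as a concatenation of listed words followed by fewer than $k$ letters.

A \emph{test sequence} is one of the following countably many sequences $(\cF_n,r_n)$, defined for large $n$.
\begin{itemize}
\item \emph{Type I}, one for each pair of positive integers $k,P$. Here $r_n\coloneqq\lfloor m_0/2\rfloor\sim\rho n/2$, and $\cF_n$ consists of the bubbles of depth $r_n$ in $\cB(n,256n,k,P)$.
\item \emph{Type II}. Here $r_n\coloneqq\lfloor n/\log^2n\rfloor$ and
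$$
\cF_n\coloneqq\cB\big(n,L_n,\lfloor\log^6n\rfloor,\lfloor\sqrt n\rfloor\big),\qquad L_n\coloneqq n+\lceil n\log^2n\rceil .
$$
\end{itemize}
In both cases every member of $\cF_n$ has depth $r_n$; for type II this is Lemma~\ref{l.all}.

\begin{proposition}\label{p.carry}
Let $K$ be a non-elementary subshift and let $\epsilon>0$. Then there is a test sequence such that, for infinitely many $n$, the set $\cF_n$ is nonempty and $K$ carries at least $e^{-\epsilon r_n}\#\cF_n$ of its members.
\end{proposition}

\begin{proof}
Let $p(n)$ be the number of words of length $n$ that occur in $K$.

\emph{Case 1: $p(256n)\ge n^{C_1+1}p(n)^2$ for infinitely many $n$.}
By submultiplicativity, the entropy $h\coloneqq\lim\frac1n\log p(n)$ exists and $p(n)\ge e^{hn}$ for all $n$. Let $\eta\coloneqq\epsilon\rho/2000$. Fix $k$ such that $p(n)\le e^{(h+\eta)n}$ for all $n\ge k$, and take the sequence of type I given by $k$ and $P\coloneqq p(k)$.

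Let $n$ be large and as in the hypothesis of this case, and let $L=256n$. Sort the words of length $L$ of $K$ according to their first $n$ and last $n$ letters. There are at most $p(n)^2$ classes. By the Cauchy--Schwarz inequality, the number of ordered pairs of words in a common class is at least
$$
p(L)^2/p(n)^2\ge n^{C_1+1}p(L).
$$
By Lemma~\ref{l.most}, all but at most $(n^{C_1}+1)p(L)$ of these pairs are bubbles of depth $r_n$. These bubbles belong to $\cF_n$ and are carried by $K$. Their number is at least
$$
\tfrac12\,p(L)^2/p(n)^2\ge\tfrac12\,e^{2hL-2(h+\eta)n}.
$$
On the other hand, \eqref{e.count} gives $\#\cF_n\le Q^{k(P+2)}e^{(h+\eta)(2L-2n)}$. So the fraction of $\cF_n$ carried by $K$ is at least $\frac12Q^{-k(P+2)}e^{-512\eta n}$. This exceeds $e^{-\epsilon r_n}$ for large $n$.

\emph{Case 2: $p(256n)<n^{C_1+1}p(n)^2$ for all large $n$.}
Iterating the inequality gives $\log p(256^j)=O(2^j)$. Since $p$ is nondecreasing, $\log p(k)=O(k^{1/8})$, and thus $p(\lfloor\log^6n\rfloor)\le\sqrt n$ for large $n$. Take the sequence of type II. For large $n$, every $(n,L_n)$-bubble carried by $K$ belongs to $\cF_n$. By \eqref{e.count},
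$$
\log\#\cF_n=O\big(\sqrt n\log^6n+n/\log^3n\big)=o(r_n).
$$
So it suffices to show that $K$ carries at least one $(n,L_n)$-bubble for infinitely many $n$. Suppose instead that it carries none for $n\ge n_0$, where $n_0\ge2$.

For $N>n_0$, consider the Rauzy graph of $K$. Its nodes are the words of length $N$ of $K$, and each word of length $N+1$ of $K$ is an arc from its prefix to its suffix. A cycle of length $q$ in this graph spells a periodic sequence. Let $\nu$ be the invariant probability on the orbit of that sequence, and let $H(n)$ be the Shannon entropy of the distribution of words of length $n$ under $\nu$. Then $H(N)=\log q$.

For $n_0\le n<N$, take the stationary Markov chain of order $n$ that agrees with $\nu$ on words of length $n+1$. The words of length $L_n$ produced by this chain have all their subwords of length $n+1$ in $K$. As $K$ carries no $(n,L_n)$-bubble, each of them is determined by its first $n$ and last $n$ letters. Comparing entropies,
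$$
H(n)+(L_n-n)\big(H(n+1)-H(n)\big)\le2H(n).
$$
It follows that
$$
\log q=H(N)\le n_0\log Q\cdot\prod_{n\ge n_0}\Big(1+\frac1{n\log^2n}\Big)<\infty .
$$
So the lengths of all cycles are bounded by an integer $q_0$ that does not depend on $N$.

Now fix $N>\max(n_0,q_0^2)$. Two cycles through the same node spell sequences that have a common period at most $q_0^2$ and agree in $N$ consecutive places. So they coincide. Thus distinct cycles are disjoint, and each strongly connected component that has an arc is a single cycle. A bi-infinite walk eventually stays in one component in each direction. Hence $K$ is elementary, a contradiction.
\end{proof}

\section{A criterion for the locking property}\label{s.lock}

Let $O$ be a periodic orbit of $T$, with period $q$ and invariant probability $\mu$. By (H1), the elements of $V$ are H\"older on $X$ with exponent $\kappa$. Since $T$ is Lipschitz, there is a constant $C_O$ such that
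\begin{equation}\label{e.average}
\big|q^{-1}F^{(q)}(x)-\langle F,\mu\rangle\big|\le C_O\|F\|\,d(x,O)^\kappa \qquad (F\in V,\ x\in X).
\end{equation}
Let $\cN$ be the countable set formed by the following continuous linear functionals on $V$.
\begin{enumerate}[label=(\roman*)]
\item The functionals $F\mapsto\langle F,\mu\rangle-\langle F,\mu'\rangle$, where $\mu\ne\mu'$ are periodic measures.
\item The functionals $F\mapsto\sum_{i\in\Z}\big(q^{-1}F^{(q)}(\pi\sigma^i\xi)-\langle F,\mu\rangle\big)$. Here $\xi\in\Sigma$ is eventually periodic in both directions, and $(\pi\sigma^i\xi)$ tends to the same periodic orbit $O$ as $i\to\pm\infty$, without being contained in it. The period and the measure of $O$ are $q$ and $\mu$.
\end{enumerate}
In (ii) the orbit approaches $O$ exponentially fast, because $\pi$ is H\"older. So \eqref{e.average} gives convergence and continuity. Each member of $\cN$ is nonzero on some $\phi_{m,j}$. For (i), take one that is positive at a point of the first orbit and vanishes on the second. For (ii), take one that vanishes on $O$ and is positive at some $\pi\sigma^i\xi$.

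\begin{lemma}[Locking criterion]\label{l.lock}
Suppose that $F\in V$ is not flat on any non-elementary subshift, and that $\Psi(F)\ne0$ for all $\Psi\in\cN$. Then $F\in\lock$.
\end{lemma}

\begin{proof}
Take $u$, $\bar F$ and $Z$ from (H4), and let $K\coloneqq\{\xi\in\Sigma \st \bar F(\pi\sigma^i\xi)=0\text{ for all }i\}$. The set $Z$ is nonempty, since it contains the support of every maximizing measure. By (H3), $\pi(K)=Z$. So $F$ is flat on $K$, and $K$ is elementary.

Each point of $K$ is therefore asymptotic, in each direction, to a periodic point of $K$. Every periodic orbit in $Z$ carries a maximizing measure. As the functionals (i) do not vanish at $F$, there is exactly one such orbit $O$. Let $q$ be its period and $\mu$ its measure. On $Z$ we have $q^{-1}F^{(q)}-\langle F,\mu\rangle=u^*\circ T-u^*$, where $u^*\coloneqq q^{-1}u^{(q)}$ is continuous and constant on $O$. So for every $\xi\in K$ the sum in (ii) telescopes to zero. By hypothesis, the orbit of $\xi$ must then project into $O$. Thus $Z=O$.

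The passage from here to locking is standard, and we include it for completeness. Let $U$ be an open neighborhood of $O$ so small that every orbit segment inside $U$ stays $\delta$-close to an orbit segment of $O$. Let $\nu$ be any invariant probability. By (H2) and invariance,
$$
\nu\{x \st d(x,O)>Ce^{-\kappa m}\}\le(2m+1)\,\nu(X\smallsetminus U) \qquad(m\ge0).
$$
Summing over $m$ gives $\int d(x,O)^\kappa\,d\nu\le C'\nu(X\smallsetminus U)$, with $C'$ independent of $\nu$. In particular, $\nu(X\smallsetminus U)>0$ unless $\nu=\mu$. By \eqref{e.average},
\begin{equation}\label{e.gain}
\langle\psi,\nu\rangle-\langle\psi,\mu\rangle\le C_OC'\|\psi\|\,\nu(X\smallsetminus U)\qquad(\psi\in V).
\end{equation}

Next, there is $N\ge1$ such that $\bar F^{(2N)}(x)\le-1/N$ whenever $T^Nx\notin U$. Otherwise a diagonal argument would give a full orbit on which $\bar F$ vanishes and which has a point outside $U$. Integrating, we obtain
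\begin{equation}\label{e.loss}
\langle F,\nu\rangle-\langle F,\mu\rangle=\langle\bar F,\nu\rangle\le-\frac{\nu(X\smallsetminus U)}{2N^2}.
\end{equation}
Adding \eqref{e.gain} and \eqref{e.loss} shows that $\mu$ is the unique maximizing measure of $F+\psi$ whenever $\|\psi\|$ is small enough.
\end{proof}

\section{Proof of the main theorem}\label{s.proof}

For each test sequence, put $\tau_n\coloneqq e^{-\kappa r_n/4}$, and fix the functionals $\Phi_B$, $B\in\cF_n$, given by Lemma~\ref{l.functional} with $r=r_n$. Note that $\tau_n$ tends to zero faster than every power of $1/n$.

Let $\good$ be the Borel set of those $g\in V$ such that $\Psi(g)\ne0$ for all $\Psi\in\cN$ and, for each test sequence,
\begin{equation}\label{e.good}
\#\{B\in\cF_n \st |\Phi_B(g)|\le\tau_n^2\}\le\tau_n\,\#\cF_n \qquad\text{for all large } n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Fix $g_0\in V$ and let $g=g_0+g'$, where $g'$ has law $\P$. Each $\Psi\in\cN$ is nonzero on some $\phi_{m,j}$, so $\Psi(g)\ne0$ almost surely. By Lemma~\ref{l.functional}(a), the left side of \eqref{e.good} has expectation at most $n^5\tau_n^2\,\#\cF_n$. By Markov's inequality, the inequality in \eqref{e.good} fails for a given $n$ with probability at most $n^5\tau_n$. This is summable in $n$, and there are only countably many test sequences. The Borel--Cantelli lemma gives $g\in\good$ almost surely.

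Now let $g\in\good$ and $f,g_2,\dots,g_D\in V$ be arbitrary, and write
$$
F_t\coloneqq f+t_1g+t_2g_2+\dots+t_Dg_D .
$$
For $\Psi\in\cN$, the equation $\Psi(F_t)=0$ defines a hyperplane of $\R^D$, because $\Psi(g)\ne0$. The union of these countably many hyperplanes has dimension at most $D-1$. By Lemma~\ref{l.lock}, it remains to bound the dimension of
$$
E\coloneqq\{t\in[-R,R]^D \st F_t\text{ is flat on some non-elementary subshift}\}
$$
for each $R>0$.

Fix $\epsilon\in(0,1)$. Given a test sequence, let $E_n$ be the set of $t\in[-R,R]^D$ such that
\begin{equation}\label{e.slab}
|\Phi_B(F_t)|\le\tau_n^3
\end{equation}
for at least $\tau_n^\epsilon\,\#\cF_n$ bubbles $B\in\cF_n$. If $\cF_n$ is empty, let $E_n$ be empty. Apply Proposition~\ref{p.carry}, with $\epsilon\kappa/4$ in place of $\epsilon$, and then Lemma~\ref{l.functional}(b). They show that each point of $E$ belongs to $\limsup E_n$ for some test sequence.

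Fix the test sequence and a large $n$. If $|\Phi_B(g)|>\tau_n^2$, then \eqref{e.slab} defines a slab contained in the $\tau_n$-neighborhood of a hyperplane. Cover $[-R,R]^D$ by a grid of cubes of side $\tau_n$. Each such slab meets $O(\tau_n^{1-D})$ of the cubes, with a constant that depends only on $R$ and $D$. We count one slab for each such $B$, so there are at most $\#\cF_n$ slabs. By \eqref{e.good}, a cube that meets $E_n$ meets at least
$$
(\tau_n^\epsilon-\tau_n)\,\#\cF_n\ge\tfrac12\tau_n^\epsilon\,\#\cF_n
$$
slabs. Counting the incidences between cubes and slabs, we find that $E_n$ is covered by $O(\tau_n^{1-D-\epsilon})$ cubes. Since
$$
\sum_n\tau_n^{1-D-\epsilon}\,\tau_n^{D-1+2\epsilon}=\sum_n\tau_n^\epsilon<\infty,
$$
the set $\limsup E_n$ has zero Hausdorff measure in dimension $D-1+2\epsilon$. Taking the union over the test sequences gives $\dim_{\mathrm H}E\le D-1+2\epsilon$. As $\epsilon$ is arbitrary, the theorem follows.
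\end{proof}

\section{Directions for future research}\label{s.questions}

Case~1 of Proposition~\ref{p.carry} loses a small exponential factor, and \eqref{e.decay} is what absorbs it. We do not know whether $\lock$ has a finite-dimensional probe when $a_n=\exp(-n^\gamma)$ with $0<\gamma<1$. The argument also says nothing about $C^r$ functions with $r>1$. There the bump functions of norm one at scale $e^{-m}$ are much smaller than the error in Lemma~\ref{l.functional}(b).

Condition \eqref{e.good} resembles a Diophantine condition, and we have verified it only by a random choice. It would be interesting to exhibit a probe in closed form, for instance over the doubling map.

Finally, the scales at which we cover an exceptional parameter depend on that parameter. So the proof gives no bound for the packing or box dimension of the exceptional set. How large can these dimensions be on the worst line parallel to a typical~$g$?

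\end{document}
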